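\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{xspace}

\newtheorem{mydefinition}{Definition}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycorollary}{Corollary}
\spnewtheorem*{myexample}{Running Example}{\bf}{\it}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}
\newcommand{\constraint}[1]{\mbox{\sc #1}}
\newcommand{\alldiff}{\constraint{All-Different}\xspace}
\newcommand{\nvalue}{\constraint{NValue}\xspace}
\newcommand{\AtMostNValue}{\constraint{AtMostNValue}\xspace}
\newcommand{\AtLeastNValue}{\constraint{AtLeastNValue}\xspace}
\newcommand{\cardup}{\mathit{card}_\uparrow}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\inp}{\mathit{in}}
\newcommand{\out}{\mathit{out}}

\begin{document}

\title{A nearly cubic lower bound for decompositions of the \nvalue constraint}
\author{Claude}
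\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bessiere, Katsirelos, Narodytska, Quimper and Walsh decomposed the \nvalue
constraint on $n$ variables and $d$ values in $O(nd^2)$ space without losing
bound consistency, and asked in effect whether so much space is needed.
We prove that for $d=\Theta(n)$ it is needed, up to logarithmic factors, by
every clausal decomposition. Any CNF formula on which unit propagation computes
the bound consistent upper bound of the count variable $N$ has size
$\Omega(m^3/\log^8 m)$, where $m=\min(n,d)$. The formula may use auxiliary
variables in any way. With two more logarithmic factors, the bound extends to
decompositions containing tables and sums with unit coefficients, when these are
charged for the ranges of their variables. This class contains the decomposition
of Bessiere {\it et al.} The proof requires $N$ to be a variable rather than a
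constant.
\end{abstract}

\sloppy
\section{Introduction}

A decomposition replaces a global constraint by a network of primitive
constraints. It lets a solver do without a dedicated propagator, and it is the
usual way to pass a global constraint to a SAT solver. The price is the size of
the network. Sometimes this price is known to be superpolynomial, as for domain
consistency on \alldiff \cite{circuit}. When a polynomial decomposition does
exist, we rarely know whether its exponent is the right one.

The \nvalue constraint, which says that $X_1,\ldots,X_n$ take exactly $N$
distinct values, is a good test case. Bessiere {\it et al.} \cite{source} gave a
decomposition that enforces bound consistency on it in $O(nd^2)$ space, where
$d$ is the number of values. They called a constraint \emph{global with respect
to space} if no decomposition matches both the pruning and the space of its
propagator, and they argued that \nvalue is of this kind. As they point out,
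their evidence consists of upper bounds only. The domains can be written with
$O(nd)$ Boolean variables, so a decomposition smaller by a factor of $d$
remained possible.

We show that no polynomial saving is possible for clausal decompositions when
$d=\Theta(n)$. Let $m=\min(n,d)$. Our main theorem says that a CNF formula has
size $\Omega(m^3/\log^8 m)$ if unit propagation on it computes the bound
consistent upper bound of $N$. We assume nothing about the structure of the
formula, and it does not have to prune the $X_i$ at all. We then extend the
bound, losing a factor of $\log^2 m$, to decompositions built from clauses,
tables and sums with unit coefficients, where a constraint is charged for the
ranges of its variables. For $d=\Theta(n)$ the decomposition of \cite{source} is
optimal in this class up to logarithmic factors, whereas a propagator needs only
$O(n)$ words. The theorem also gives a nearly cubic monotone circuit lower bound
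for the size of a maximum matching in a convex bipartite graph.

The result has two further limits. It concerns the \AtLeastNValue half of the
constraint, and says nothing about \AtMostNValue alone. It also uses the fact
that $N$ is a variable whose bound must be inferred, so it says nothing about
\alldiff, where $N$ is the constant $n$.

\section{Background}

Variables $X_1,\ldots,X_n$ take values in $[1,d]$. The \emph{range} of a
variable is the interval between its least and greatest remaining values. A
\emph{bound support} of a constraint is a solution in which every variable lies
in its range. The constraint is \emph{bound consistent} (BC) if both ends of
every range appear in bound supports. A \emph{box} $D=(I_1,\ldots,I_n)$ gives a
nonempty range to each $X_i$. We write $D'\subseteq D$ if each range of $D'$ is
contained in the corresponding range of $D$. Following \cite{source},
$\cardup(D)$ is the largest number of distinct values in an assignment within
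$D$. It is the size of a maximum matching between the variables and the values
in their ranges.

\emph{Unit propagation} on a CNF formula repeatedly makes a literal true when
all other literals of one of its clauses are false. It meets a \emph{conflict}
if it falsifies a clause or sets a variable both ways. The \emph{size} $|F|$ of a
formula is its number of literal occurrences. We write $S+i$ and $S-i$ for
$S\cup\{i\}$ and $S\setminus\{i\}$. Logarithms are to base 2.

\section{\nvalue constraint}

The constraint $\nvalue([X_1,\ldots,X_n],N)$ holds if $N$ equals the number of
distinct values of the $X_i$ \cite{pachet}. It is the conjunction of
\AtMostNValue, where this number is at most $N$, and \AtLeastNValue, where it is
at least $N$. Suppose that the domains of the $X_i$ form a box $D$ and that $N$
has domain $[1,n]$. Then BC on \nvalue or on \AtLeastNValue does not fail, and
it lowers the upper bound of $N$ to exactly $\cardup(D)$.

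\subsection{Clausal decompositions}

This one inference is all that we ask of a decomposition.

\begin{mydefinition}\label{def:bounds}
Let $F$ be a CNF formula in which disjoint sets of Boolean variables represent
$X_1,\ldots,X_n$. For each interval $I$, let $\inp_i(I)$ be a set of literals
over the variables representing $X_i$, with $\inp_i(I)\subseteq\inp_i(I')$
whenever $I'\subseteq I$. Let $\out_1,\ldots,\out_n$ be literals over the
variables of $F$. We say that $F$ \emph{bounds $N$} if, for every box
$D=(I_1,\ldots,I_n)$, unit propagation from $\bigcup_i \inp_i(I_i)$ meets no
conflict, and makes $\out_k$ true exactly when $\cardup(D)\leq k$.
\end{mydefinition}

The literal $\out_k$ stands for $N\leq k$. If $N$ has only a direct encoding,
these literals can be added with $O(n)$ short clauses. The condition on $\inp_i$
holds for the order, direct and logarithmic encodings. It also holds if there is
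an input literal for every statement $X_i\in[l,u]$, as in \cite{source}. Thus
any CNF decomposition on which unit propagation enforces BC on \nvalue or on
\AtLeastNValue bounds $N$.

\subsection{The lower bound}

\begin{mytheorem}\label{thm:main}
Let $m=\min(n,d)$. If $F$ bounds $N$, then $|F|=\Omega(m^3/\log^8 m)$.
Moreover, there is a value $v$ such that unit propagation from
$X_1=\cdots=X_n=v$ falsifies $\Omega(m^3/\log^8 m)$ literal occurrences of $F$.
\end{mytheorem}

The proof occupies Sections \ref{sec:hard} to \ref{sec:proof}. We build
$\Theta(m^3)$ random boxes, indexed by the number $c$ of values lost and by the
two ends $x$ and $q$ of an overfull interval. For each box we single out one
inference step of unit propagation, consisting of a premise and a conclusion. We
then show that few boxes can share a step. The conclusion nearly determines $c$
and confines $x$ to a window. The premise, on average, nearly determines $q$.
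Finally, a window of width $w$ needs nearly $w^2$ pairs of a step and a variable,
because the formula has to guess which variable occupies each of its positions.

\section{Hard domains}\label{sec:hard}

Let $L$ be the largest power of two with $15L\leq m$. We assume that $L$ is
large, and ``with high probability'' means with probability $1-o(1)$ as $L$
grows. Shift the values so that they include $[-L,13L]$. Choose a set $V$ of
$12L$ variables. The variables outside $V$ are fixed to $0$ in all our boxes. A
variable is \emph{free} if its range is $[-L,13L]$.

For $S\subseteq V$ and $0\leq p,q\leq L$, let $[S;p,q]$ be the box in which the
variables of $S$ have range $[-p,q]$ and the rest of $V$ is free. Free variables
can take distinct values above $L$, so
\begin{equation}\label{eq:card}
\cardup([S;p,q]) = 12L-|S|+p+q+1 \qquad\mbox{if } |S|\geq p+q+1 .
\end{equation}

Draw distinct variables $\lambda_1,\ldots,\lambda_L$,
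$\sigma_1,\ldots,\sigma_{4L}$ and $z$ uniformly at random from $V$. The spare
variable $z$ is not used until Section \ref{sec:charge}. For a \emph{level}
$c\in[0,3L]$, a \emph{row} $p\in[0,L]$ and a \emph{column} $q\in[0,L]$, put
$$S(c,p,q)=\{\lambda_1,\ldots,\lambda_p\}\cup\{\sigma_1,\ldots,\sigma_{c+q}\}.$$
For $L<c\leq 2L$, the \emph{reference box} $B_c$ gives $\lambda_j$ the range
$[-j,0]$ for $j\leq L$, and gives $\sigma_j$ the range $[0,\max(0,j-c)]$ for
$j\leq c+L$. The rest of $V$ is free. The $c+2L$ restricted variables can cover
$[-L,L]$, so
\begin{equation}\label{eq:B}
\cardup(B_c)=12L-c+1, \qquad B_c\subseteq [S(c,p,q);p,q]\ \mbox{ for all } p,q .
\end{equation}
A \emph{triple} is $t=(c,x,q)$ with $L<c\leq 2L$ and $1\leq x,q\leq L$. There are
$L^3$ triples. The box of $t$ is
$$A_t=[S(c,x,q);\,x-1,\,q].$$
By \eqref{eq:card}, $\cardup(A_t)=12L-c$. So the literal $o_c=\out_{12L-c}$ is
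derived from $A_t$ and not from $B_c$. The only variable whose range in $B_c$ is
not contained in its range in $A_t$ is $\lambda_x$.

\begin{myexample}
Ignoring the lower limit on $c$, take $L=2$ and $c=2$. The restricted variables
of $B_2$ are on the left, and those of $A_{(2,2,1)}$ are on the right.
$$
{\scriptsize
\begin{array}{c|ccccc}
 & -2 & -1 & 0 & 1 & 2 \\ \hline
\lambda_1 & & \ast & \ast & & \\
\lambda_2 & \ast & \ast & \ast & & \\
\sigma_1 & & & \ast & & \\
\sigma_2 & & & \ast & & \\
\sigma_3 & & & \ast & \ast & \\
\sigma_4 & & & \ast & \ast & \ast
\end{array}
\qquad\qquad
\begin{array}{c|ccccc}
 & -2 & -1 & 0 & 1 & 2 \\ \hline
\lambda_1 & & \ast & \ast & \ast & \\
\lambda_2 & & \ast & \ast & \ast & \\
\sigma_1 & & \ast & \ast & \ast & \\
\sigma_2 & & \ast & \ast & \ast & \\
\sigma_3 & & \ast & \ast & \ast &
\end{array}
}
$$
On the left, six variables can take five values. On the right, five variables
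can take only three. Propagation must therefore give $N$ a smaller upper bound
on the right, and the only new information is that $\lambda_2\neq -2$.
\end{myexample}

\subsection{From clauses to rules}

A \emph{rule system} has a set of atoms and a set of rules. A rule has at most
two premises and one conclusion. Some atoms are \emph{input atoms}. An input
atom belongs to one variable and is the conclusion of no rule. It is
\emph{given} or not according to the range of that variable, and it stays given
when the range shrinks. The closure under the rules of the atoms given by a box
$D$ is written $\Cl(D)$. Thus $D'\subseteq D$ implies $\Cl(D)\subseteq\Cl(D')$.
An \emph{edge} is a pair $(h,g)$ such that $h$ is a premise of a rule with
conclusion $g$. Cycles are allowed.

Let $D_0$ be the box that fixes every variable to $0$. All our boxes contain
$D_0$. Let $f$ be the number of literal occurrences of $F$ that unit propagation
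falsifies on $D_0$. Treating literals as atoms, as in \cite{circuit}, gives the
following lemma.

\begin{mylemma}\label{lem:rules}
There is a rule system with $s\leq 7f+L$ edges such that, for all
$D\supseteq D_0$ and $L<c\leq 2L$, we have $o_c\in\Cl(D)$ iff
$\cardup(D)\leq 12L-c$.
\end{mylemma}
\myproof
Take an atom for every literal. For each clause $v_1\vee\cdots\vee v_k$, add new
atoms $P_j$, $Q_j$ and the rules
$$P_{j-1}\wedge\neg v_j\to P_j,\qquad Q_{j+1}\wedge\neg v_j\to Q_j,\qquad
P_{j-1}\wedge Q_{j+1}\to v_j$$
for $1\leq j\leq k$, omitting the premises $P_0$ and $Q_{k+1}$. For each literal
$v$ representing $X_i$, add the rule $v'\to v$, where the input atom $v'$ is
given by the ranges $I$ with $v\in\inp_i(I)$. As there is no conflict, the
literals in $\Cl(D)$ are those made true by unit propagation.

Now delete each rule that has a premise outside $\Cl(D_0)$. Also delete
$v'\to v$ if $\neg v$ does not occur in $F$ and $v$ is none of the $o_c$. This
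does not change whether $o_c\in\Cl(D)$ for $D\supseteq D_0$. A clause with $f'$
false literals on $D_0$ keeps at most $f'$ rules of each of the first two kinds.
It keeps at most one of the third kind, since two would imply a conflict, and
that rule has premises only if $f'\geq 1$. So the clause contributes at most
$6f'$ edges. At most $f+L$ rules $v'\to v$ remain.
\myqed

It is enough to prove that $s=\Omega(L^3/\log^8 L)$. We may assume that
$s\leq L^3$, so at most $2L^3$ atoms lie on an edge. Our union bounds range over
these atoms. We fix the parameters
$$\ell=\log L,\qquad \eta=\frac{1}{8(\ell+1)},\qquad \delta=\frac{\eta^2}{400},
\qquad r=1+\left\lceil\frac{16\ell}{\delta}\right\rceil,\qquad \kappa=8\ell .$$
Note that $r=\Theta(\ell^3)$, and in particular $r\leq L$.

\subsection{Critical edges}

An atom \emph{fires on} $(S,p,q)$ if it belongs to $\Cl([S;p,q])$. This remains
true if $S$ grows or if $p$ or $q$ decreases. An atom \emph{fires at level $c$
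in row $p$} if it fires on $(S(c,p,q),p,q)$ for some column $q$. It does so
\emph{without $i$} if it fires on $(S(c,p,q)-i,p,q)$ for some column $q$. By
\eqref{eq:B}, an atom outside $\Cl(B_c)$ fires at level $c$ in no row.

For each box $D$ fix a \emph{derivation order} that depends only on $D$. This is
a list of $\Cl(D)$ in which every atom other than an input atom is the
conclusion of a specified rule whose premises come earlier.

Let $t=(c,x,q)$ be a triple. An atom is \emph{robust} for $t$ if it fires at
level $c+r$ without $\lambda_x$ in some row. The atom $o_c$ is robust, by
\eqref{eq:card} applied in row $0$. So we can define
\begin{quote}
$g_t$ is the first atom in the derivation order of $A_t$ that is robust for $t$
and is not in $\Cl(B_c)$.
\end{quote}
An input atom in $\Cl(A_t)\setminus\Cl(B_c)$ must belong to $\lambda_x$. As it is
not given by $B_c$, it is not given when $\lambda_x$ is free, so it is not
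robust. Hence $g_t$ is derived by a rule. This rule has a premise outside
$\Cl(B_c)$, and we let $h_t$ be the first such premise. We call $e_t=(h_t,g_t)$
the \emph{critical edge} of $t$. It does not depend on $z$. By the choice of
$g_t$,
\begin{equation}\label{eq:h}
h_t\in\Cl(A_t)\setminus\Cl(B_c),\quad h_t \mbox{ precedes } g_t,\quad
h_t \mbox{ is not robust for } t .
\end{equation}

\section{Charging edges}\label{sec:charge}

\subsection{Atoms that do not fire}

An atom that does not fire cannot have had many chances to fire. To make this
precise, take an atom $g$, a position $y\in[1,L]$, a level $b$ and a row $p_0$.
The tuple $(g,y,b,p_0)$ is \emph{quiet} if there is no row $p\geq p_0$ in which
$g$ fires at level $b$ without $\lambda_y$. For $1\leq u\leq b+L$, let $H_u$ be
the set of variables
$i\in V\setminus(\{\lambda_j : j\neq y\}\cup\{\sigma_j: j<u\})$ such that $g$
fires on
$$\bigl(\{\lambda_j: j\leq p,\ j\neq y\}\cup\{\sigma_j:j<u\}\cup\{i\},\ p,\
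\max(0,u-b)\bigr)$$
for some $p\geq p_0$. Quietness and the sets $H_u$ depend only on $\sigma$ and
on the $\lambda_j$ with $j\neq y$.

\begin{mylemma}\label{lem:quiet}
With high probability, every quiet tuple satisfies
$\sum_u |H_u|\leq 12\kappa L$.
\end{mylemma}
\myproof
Fix a tuple. Reveal the $\lambda_j$ with $j\neq y$, and then
$\sigma_1,\sigma_2,\ldots$ in turn. The set $H_u$ is known before $\sigma_u$ is
revealed, and $\sigma_u$ falls in it with probability at least
$\theta_u=|H_u|/(12L)$. If it does, the tuple is not quiet. Since
$(1-\theta)\exp(\theta)\leq 1$, the product
$\prod_u \mathbf{1}[\sigma_u\notin H_u]\exp(\theta_u)$ has expectation at most
1. By Markov's inequality, the probability that the tuple is quiet and
$\sum_u\theta_u>\kappa$ is at most $\exp(-\kappa)\leq L^{-8}$. There are
$O(L^6)$ tuples.
\myqed

We write $\mathcal{E}$ for the event of Lemma \ref{lem:quiet}. Let $\lambda^y$
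be the sequence $\lambda$ with $\lambda_y$ replaced by $z$. We say that an atom
fires \emph{for} a sequence $\mu$ when $\mu$ takes the place of $\lambda$ in the
sets $S(c,p,q)$. A triple $t=(c,x,q)$ is \emph{good} if there is no row in which
$g_t$ fires at level $c-r$ for $\lambda^x$.

\begin{mylemma}\label{lem:good}
With high probability, at least $L^3/2$ triples are good.
\end{mylemma}
\myproof
Fix $\lambda$ and $\sigma$ so that $\mathcal{E}$ holds, and fix $t=(c,x,q)$.
Then $g_t$ is determined, and $z$ is uniform over $7L$ variables. As
$g_t\notin\Cl(B_c)$, the tuple $(g_t,x,c,0)$ is quiet. If $t$ is not good, then
$g_t$ fires on $((S(c-r,p,q')-\lambda_x)+z,\,p,\,q')$ for some $p$ and $q'$.
Hence $z\in H_u$ for all $r$ indices $u$ with $c-r+q'<u\leq c+q'$. At most
$12\kappa L/r$ choices of $z$ have this property. So $t$ fails to be good with
probability at most $2\kappa/r=o(1)$, and Markov's inequality completes the
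proof.
\myqed

\subsection{The conclusion selects a level and a window}

A \emph{window} of width $w\in\{1,2,4,\ldots,L\}$ is a set of positions
$\Omega=\{a+1,\ldots,a+w\}\subseteq[1,L]$, where $a$ is a multiple of $w$. The
rows $p$ with $a<p<a+w$ are its \emph{inner} rows, and all others are its
\emph{outer} rows. For an outer row, $S(c,p,q)$ does not depend on the order of
the variables within the window.

Fix an atom $g$ and a sequence $\mu$. Let $\tau(p)$ be the least level at which
$g$ fires in row $p$ for $\mu$, or $\infty$ if there is none. The \emph{peak} of
$g$ on a set of rows is the row of that set minimising $\tau$, with ties broken
towards the smaller row. We say that $g$ \emph{selects} $(c,\Omega)$ for $\mu$ if
its peak $p$ on the outer rows of $\Omega$ satisfies
$$|\tau(p)-c|\leq r \quad\mbox{and}\quad a-w\leq p\leq a+2w .$$

\begin{mylemma}\label{lem:select}
For any $\mu$, $\sigma$ and $w$, an atom selects at most $5(2r+1)$ pairs
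$(c,\Omega)$ in which $\Omega$ has width $w$.
\end{mylemma}
\myproof
Let $p^*$ be the peak on all rows. At most one window of width $w$ has $p^*$ as
an inner row. For any other window, $p^*$ is also the peak on the outer rows, so
selection requires $p^*-2w\leq a\leq p^*+w$. At most four windows qualify. Each
window is selected with at most $2r+1$ levels.
\myqed

Let $t=(c,x,q)$ be good, and let $p^*$ be the peak of $g_t$ on all rows for
$\lambda^x$. We have $\tau(p^*)>c-r$ because $t$ is good, and
$\tau(p^*)\leq c+r$ because $g_t$ is robust. Let $\Omega_t$ be the widest window
that contains $x$ and has $p^*$ as an outer row. It exists, since windows of
width 1 have no inner rows. Either $\Omega_t=[1,L]$, or $p^*$ is an inner row of
the window of twice the width that contains $\Omega_t$. In both cases,
\begin{equation}\label{eq:selects}
g_t \mbox{ selects } (c,\Omega_t) \mbox{ for } \lambda^x .
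\end{equation}
Let $T(c,q,\Omega)$ be the number of good triples $t=(c,x,q)$ with
$\Omega_t=\Omega$. In what follows, $c$ and $q$ always range over
$L<c\leq 2L$ and $1\leq q\leq L$.

\subsection{The premise restricts the column}

Let $e=(h,g)$ be an edge and let $y\in\Omega$. The pair $(e,\lambda_y)$ is
\emph{charged} to $(c,q,\Omega)$ if
\begin{itemize}
\item[(K1)] $g$ selects $(c,\Omega)$ for $\lambda^y$, and
\item[(K2)] for some row $p$, the tuple $(h,y,c+r,p)$ is quiet and $h$ fires on
$(S(c+r-1,p,q)+\lambda_y,\,p,\,q)$.
\end{itemize}
Let $K(c,q,\Omega)$ be the number of pairs charged to $(c,q,\Omega)$. If
$t=(c,x,q)$ is good, then $(e_t,\lambda_x)$ is charged to $(c,q,\Omega_t)$.
Indeed (K1) is \eqref{eq:selects}, and (K2) holds with $p=x-1$ by \eqref{eq:h}.
Hence
\begin{equation}\label{eq:trivial}
T(c,q,\Omega)\leq K(c,q,\Omega).
\end{equation}

\begin{mylemma}\label{lem:charges}
For every width $w$,
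$$\mathbb{E}\Bigl[\mathbf{1}_{\mathcal{E}}\sum_{c,\,q,\,|\Omega|=w}
K(c,q,\Omega)\Bigr]\leq 10\,\kappa\,(2r+1)\,w\,s .$$
\end{mylemma}
\myproof
Fix an edge $e=(h,g)$, a level $c$ and a position $y$. Let $\Omega(y)$ be the
window of width $w$ containing $y$. Condition on $\lambda^y$ and $\sigma$. This
decides (K1), and leaves $\lambda_y$ uniform over $7L$ variables. It also
determines the least $p_0$ for which $(h,y,c+r,p_0)$ is quiet, and the sets
$H_u$ of this tuple. If there is no such $p_0$, then (K2) never holds. If these
sets violate the bound of Lemma \ref{lem:quiet}, then $\mathcal{E}$ fails.

In the remaining case, (K2) for column $q$ implies $\lambda_y\in H_{c+r+q}$. So
the expected number of columns satisfying (K2) is at most
$12\kappa L/(7L)\leq 2\kappa$. The contribution of $e$ to the expectation is
therefore at most
$$2\kappa\sum_{c,\,y}\Pr[\,g \mbox{ selects } (c,\Omega(y)) \mbox{ for }
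\lambda^y\,].$$
The pairs $(\lambda^y,\sigma)$ and $(\lambda,\sigma)$ have the same
distribution, so we may replace $\lambda^y$ by $\lambda$ in each term. Each
window contains $w$ positions, so the sum is at most $5(2r+1)w$ by
Lemma \ref{lem:select}. Summing over the $s$ edges gives the result.
\myqed

\section{Wide windows}\label{sec:wide}

Inequality \eqref{eq:trivial} is good enough for narrow windows. For a wide
window we must improve it by a factor of nearly $w$. We first show that most
variables can be removed from $A_t$ without stopping an atom from firing,
provided that we add $r-1$ others.

Given $c$, $q$ and $0\leq a<x\leq L$, let
$W_x=\{\lambda_{a+1},\ldots,\lambda_x\}$. A variable $j\in W_x$ is
\emph{essential} for an atom $h$ at $x$ if $h$ does not fire on
$(S(c+r-1,x,q)-j,\,x-1,\,q)$.

\begin{mylemma}\label{lem:essential}
With high probability the following holds for all $h,c,q,a,x$ with $x-a\geq r$.
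If $h\in\Cl(A_{(c,x,q)})$, then at most $\delta|W_x|$ variables are essential for
$h$ at $x$.
\end{mylemma}
\myproof
Fix $h,c,q,a,x$. Let $R=\{\sigma_{c+q+1},\ldots,\sigma_{c+q+r-1}\}$, and
condition on the sets $U=S(c,x,q)\cup R$ and $U'=W_x\cup R$. Then $R$ is a
uniform $(r-1)$-subset of $U'$. The set $E$ of those $j\in U'$ for which $h$ does
not fire on $(U-j,x-1,q)$ is determined. If $h\in\Cl(A_{(c,x,q)})$, then $h$
fires on $(U\setminus R,x-1,q)$, and so $R\cap E=\emptyset$. If more than
$\delta|W_x|$ variables are essential, then $|E|\geq\delta|U'|/2$, because
$|W_x|\geq r$. The probability that $R$ misses a fixed set of this size is at
most $\exp(-\delta(r-1)/2)\leq L^{-8}$. There are at most $2L^7$ choices of
$h,c,q,a,x$.
\myqed

The next lemma is the heart of the proof. We reveal the variables of a window
from its last position to its first. At each position, the candidate edges are
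ordered by the time at which their premises are derived. The critical edge is
unlikely to be near the front, as the front names only a few variables. Most of
the edges ahead of it can never be critical at a later step, so each position
uses up many candidates.

\begin{mylemma}\label{lem:wide}
With high probability, for all $c$, $q$ and all windows $\Omega$ of width
$w\geq r/\eta$,
$$T(c,q,\Omega)\leq 2\eta w+\frac{8}{\delta\eta w}\,K(c,q,\Omega).$$
\end{mylemma}
\myproof
Fix $c$, $q$ and $\Omega=\{a+1,\ldots,a+w\}$. Call a position $x\in\Omega$
\emph{upper} if $x-a\geq\eta w$. Fewer than $\eta w$ positions are not upper.
Let $\mathcal{F}_x$ be the information consisting of $\sigma$, $z$, the
$\lambda_j$ with $j\leq a$ or $j>x$, and the unordered set $W_x$. Given
$\mathcal{F}_x$, the variable $\lambda_x$ is uniform in $W_x$. Revealing it gives
$\mathcal{F}_{x-1}$.

\smallskip\noindent\emph{Candidates.}
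For an upper position $x$, let $\Lambda_x$ be the list of pairs $((h,g),i)$,
where $(h,g)$ is an edge and $i\in W_x$, such that
\begin{itemize}
\item[(C1)] $g$ selects $(c,\Omega)$ for the sequence obtained from $\lambda$ by
replacing $i$ with $z$;
\item[(C2)] $h\in\Cl(A_{(c,x,q)})$;
\item[(C3)] $h$ fires on $(S(c+r,x,q')-i,\,x-1,\,q')$ for no column $q'$, and
fires at level $c+r$ without $i$ in no row $p\geq x$;
\item[(C4)] at most $\delta|W_x|$ variables are essential for $h$ at $x$.
\end{itemize}
Sort the list by the place of $h$ in the derivation order of $A_{(c,x,q)}$,
breaking ties in a fixed way. The sorted list and the essential variables are
determined by $\mathcal{F}_x$. For (C1), this is because selection depends only
on the outer rows.

\smallskip\noindent\emph{A process.}
Let $k=\lfloor\delta\eta w\rfloor$. As $\delta\eta w\geq\delta r\geq 1$, we have
$k\geq\delta\eta w/2$. For any set $Q$ of upper positions, visit the positions
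$x\in Q$ in decreasing order, as follows. The \emph{front} at $x$ consists of the
first $k$ members of $\Lambda_x$ that have not yet been discarded, or all of them
if there are fewer. Position $x$ is \emph{lucky} if $\lambda_x$ is the variable
$i$ of some member of the front, or if $\lambda_x$ is essential for the atom $h$
of more than $k/2$ members of the front. If $x$ is not lucky, discard every
member of the front for whose atom $h$ the variable $\lambda_x$ is not
essential.

For fixed $Q$, the earlier steps and the front at $x$ are determined by
$\mathcal{F}_x$. By (C4) and Markov's inequality, the conditional probability
that $x$ is lucky is at most $k/(\eta w)+2\delta\leq 3\delta$. If $|Q|=j$, then
at least half of $Q$ is lucky with probability at most $2^j(3\delta)^{j/2}$. For
$j\geq\eta w$ there are at most $(\mathrm{e}/\eta)^j$ sets $Q$ of size $j$, and
$2\sqrt{3\delta}\cdot\mathrm{e}/\eta=\mathrm{e}\sqrt{3}/10<1/2$. So, except with
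probability $\sum_{j\geq r}2^{-j}=2^{1-r}$,
\begin{equation}\label{eq:unlucky}
\mbox{every $Q$ with $|Q|\geq\eta w$ has at least $|Q|/2$ unlucky positions.}
\end{equation}
There are at most $2L^3$ choices of $(c,q,\Omega)$. Hence, with high
probability, \eqref{eq:unlucky} holds for all of them and the conclusion of
Lemma \ref{lem:essential} holds too. The rest of the proof is deterministic.

\smallskip\noindent\emph{Critical pairs are not discarded early.}
Let $Q$ now be the set of upper positions $x$ for which $t=(c,x,q)$ is good and
$\Omega_t=\Omega$. Then $T(c,q,\Omega)\leq\eta w+|Q|$, so we may assume that
$|Q|\geq\eta w$. For $x\in Q$ and $t=(c,x,q)$, put $\pi_x=(e_t,\lambda_x)$. This
pair is in $\Lambda_x$. Condition (C1) is \eqref{eq:selects}. Conditions (C2)
and (C3) follow from \eqref{eq:h}, since
$S(c+r,x,q')-\lambda_x=S(c+r,x-1,q')$. Condition (C4) follows from
Lemma \ref{lem:essential}.

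We claim that no $\pi_y$ with $y\in Q$ is discarded at a position $x>y$. Suppose
otherwise, take the largest such $x$, and let $t=(c,x,q)$. By the choice of $x$,
the pair $\pi_x$ has not been discarded when $x$ is visited. As $x$ is unlucky,
$\pi_x$ is not in the front. So $\pi_y$ precedes $\pi_x$ in $\Lambda_x$. Let $h$
be the premise of the edge in $\pi_y$. We have three facts about $h$.
\begin{enumerate}
\item It comes no later than $h_t$ in the derivation order of $A_t$, and so it
comes before $g_t$.
\item It is not in $\Cl(B_c)$, by \eqref{eq:h} for the triple $(c,y,q)$.
\item It fires on $(S(c+r-1,x-1,q),\,x-1,\,q)$, because $\lambda_x$ is not
essential for it. So it is robust for $t$.
\end{enumerate}
These contradict the choice of $g_t$, which proves the claim.

\smallskip\noindent\emph{Counting discarded pairs.}
At an unlucky position $x\in Q$, the pair $\pi_x$ is in $\Lambda_x$, has not been
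discarded, and is not in the front. So the front has exactly $k$ members, and at
least $k/2$ of them are discarded. Each discarded pair $((h,g),i)$ is charged to
$(c,q,\Omega)$. Indeed (C1) gives (K1). For (K2) take $p=x-1$. Quietness follows
from (C3), and $h$ fires on $(S(c+r-1,x-1,q),\,x-1,\,q)$ because $\lambda_x$ is
not essential. No pair is discarded twice. By \eqref{eq:unlucky},
$K(c,q,\Omega)\geq(|Q|/2)(k/2)$, and so $|Q|\leq 8K(c,q,\Omega)/(\delta\eta w)$.
\myqed

\section{Proof of the lower bound}\label{sec:proof}

We can now prove Theorem \ref{thm:main}.

\medskip\myproof
Put $\alpha_w=1$ if $w<r/\eta$, and $\alpha_w=8/(\delta\eta w)$ otherwise. Let
$$\Xi=\sum_{c,\,q,\,\Omega}\alpha_{|\Omega|}\,K(c,q,\Omega).$$
Summing over the $\ell+1$ widths, we have
$$\sum_w\alpha_w w\leq \frac{2r}{\eta}+\frac{8(\ell+1)}{\delta\eta}=O(\ell^4).$$
Lemma \ref{lem:charges} therefore gives
$\mathbb{E}[\mathbf{1}_{\mathcal{E}}\,\Xi]=O(\kappa r\ell^4 s)=O(\ell^8 s)$. With
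probability at least $1/2$, the variable $\mathbf{1}_{\mathcal{E}}\,\Xi$ is at
most twice its mean. So there is an outcome in which $\Xi=O(\ell^8 s)$ and the
conclusions of Lemmas \ref{lem:quiet}, \ref{lem:good} and \ref{lem:wide} all
hold.

In this outcome, \eqref{eq:trivial} and Lemma \ref{lem:wide} give
$T(c,q,\Omega)\leq 2\eta w+\alpha_w K(c,q,\Omega)$ for windows of every width
$w$. There are $L^3/w$ choices of $(c,q,\Omega)$ with width $w$. Hence
$$\frac{L^3}{2}\leq\sum_{c,\,q,\,\Omega}T(c,q,\Omega)\leq
2\eta(\ell+1)L^3+\Xi=\frac{L^3}{4}+O(\ell^8 s).$$
Thus $s=\Omega(L^3/\ell^8)$. As $L>m/30$, Lemma \ref{lem:rules} gives
$|F|\geq f=\Omega(m^3/\log^8 m)$.
\myqed

The second statement of the theorem is a bound on time. A solver that visits
every falsified literal occurrence spends $\Omega(m^3/\log^8 m)$ steps on one
branch of the search tree. Watched literals can skip occurrences, and we make no
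claim about the running time of solvers that use them.

\section{Decompositions with sums and tables}

The decomposition of \cite{source} contains sums as well as clauses, so we widen
the class. An \emph{arithmetic decomposition} has integer variables and three
kinds of constraint. These are clauses over literals $Y\leq v$, $Y=v$ and their
negations, tables of allowed tuples, and linear equations or inequalities with
coefficients $\pm 1$. Its solutions project onto those of the global constraint.
The solver applies unit propagation to clauses, domain consistency to tables and
BC to linear constraints. In the \emph{size} of the decomposition, a variable
costs the length of its initial range, and a clause costs its length. A table or
linear constraint costs the total range length of its variables, and a table
also costs its number of entries.

\begin{mylemma}\label{lem:cnf}
An arithmetic decomposition of size $Z$ can be translated into a CNF formula of
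size $O(Z\log^2 Z)$. Every solution extends to a model of the formula, and unit
propagation performs all the pruning of the decomposition.
\end{mylemma}
\myproof
The translation is standard. Give each variable its order and direct literals,
linked by a linear number of clauses \cite{osc}. Encode each table with one
Boolean variable per tuple, on which unit propagation enforces domain
consistency \cite{bacchus}. Both steps have linear size.

Split a linear constraint of total range length $R$ into a balanced tree of
ternary sums. This preserves BC. The tree has $O(\log R)$ layers, each of total
range length $O(R)$. On a ternary sum, BC computes each new bound as a sum or
difference of two current bounds. In the order encoding, this is the addition of
two unary numbers. For numbers of length $R'$, it is done by a merging network
with $O(R'\log R')$ AND and OR gates \cite{batcher,een}. Write each gate as
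implications from its inputs to its output, and let the outputs of the network
imply the corresponding bound literals. Unit propagation then evaluates the
network. A solution extends to a model by giving each gate its value. The
constraint costs $O(R\log^2 R)$ in total.
\myqed

\begin{mytheorem}\label{thm:arith}
An arithmetic decomposition that enforces BC on \nvalue or on \AtLeastNValue,
with $N$ a variable of domain $[1,n]$, has size $\Omega(m^3/\log^{10} m)$.
\end{mytheorem}
\myproof
Apply Lemma \ref{lem:cnf}. For any box $D$, the formula has a model within $D$
in which $N=\cardup(D)$. So unit propagation meets no conflict, and it does not
derive $N\leq k$ for $k<\cardup(D)$. It derives $N\leq k$ for every other $k$,
because the decomposition does. The formula therefore bounds $N$, and
Theorem \ref{thm:main} gives $Z\log^2 Z=\Omega(m^3/\log^8 m)$.
\myqed

Theorems 2 to 4 of \cite{source} show that BC on \nvalue is obtained by enforcing
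BC on the following constraints, posted for all $i$, all $l\leq u$ and all
$k<u$. The $A_{ilu}$ are Boolean, and the $M_{lu}$ and $E_{lu}$ have ranges
within $[0,n]$.
\begin{align*}
&A_{ilu}=1\iff X_i\in[l,u], && A_{ilu}\leq M_{lu},\\
&M_{1u}=M_{1k}+M_{(k+1)u}, && M_{1d}\leq N,\\
&E_{lu}\geq\textstyle\sum_i A_{ilu}-(u-l+1), && \\
&E_{1u}=E_{1k}+E_{(k+1)u}, && N\leq n-E_{1d}.
\end{align*}
Each constraint in the first line is equivalent, also for propagation, to at
most three short clauses over bound literals. The others are $O(d^2)$ linear
constraints, each of total range length $O(n)$. So this is an arithmetic
decomposition of size $O(nd^2)$, and the two bounds meet.

\begin{mycorollary}\label{cor:tight}
Let $d=\Theta(n)$. The least size of an arithmetic decomposition enforcing BC on
\nvalue is $\Omega(n^3/\log^{10} n)$ and $O(n^3)$. The least size of a CNF
decomposition is $\Omega(n^3/\log^8 n)$ and $O(n^3\log^2 n)$.
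\end{mycorollary}

By contrast, a propagator needs only $O(n)$ words. Greedy algorithms compute the
least and the greatest number of distinct values in a box in that space
\cite{beldiceanu,glover}. Every number in between is attained
\cite[Lemma 1]{source}, so these algorithms suffice to test any bound for
support. Hence \nvalue is global with respect to space for arithmetic
decompositions.

Finally, we restate Theorem \ref{thm:main} without reference to constraint
solving.

\begin{mycorollary}\label{cor:circuit}
Let $n$ intervals $I_i\subseteq[1,n]$ be given by the $2n^2$ bits
$[\min I_i\geq v]$ and $[\max I_i\leq v]$. Suppose that a monotone circuit with
gates of fan-in two outputs, for every $k$, whether a maximum matching of
intervals to points has size at most $k$. Then it has $\Omega(n^3/\log^8 n)$
gates.
\end{mycorollary}
\myproof
Write each gate as implications from its inputs to its output. The resulting
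formula has linear size and bounds $N$.
\myqed

With negation, $O(n^2\log n)$ gates suffice. Glover's rule \cite{glover} scans
the points in order and gives each to the unmatched interval containing it that
ends first. Each of its $n$ steps takes $O(n\log n)$ gates.

\section{Other related work}

Beldiceanu \cite{beldiceanu} and Bessiere {\it et al.} \cite{filtering} gave
filtering algorithms for \nvalue. The interval variables used in \cite{source}
come from earlier decompositions of \alldiff and the global cardinality
constraint \cite{alldiffdec}. The algorithmic notion of globality, which
\cite{source} splits into time and space, is due to Bessiere and Van Hentenryck
\cite{tobe}. Brodal {\it et al.} \cite{brodal} maintain the matched vertices of
a convex bipartite graph in polylogarithmic amortized time per update. For
$d=\Theta(n)$, this maintains the upper bound of $N$ in nearly quadratic time
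over a branch, against the nearly cubic number of literal occurrences falsified
in Theorem \ref{thm:main}.

The closest lower bound is that of Bessiere, Katsirelos, Narodytska and Walsh
\cite{circuit}. They translate CNF decompositions into monotone circuits, and
use Razborov's bound for perfect matching \cite{razborov} to rule out polynomial
decompositions enforcing domain consistency on \alldiff. Cavalar {\it et al.}
\cite{cavalar} have since strengthened the circuit bound. These results need
domains with holes, since interval domains admit polynomial decompositions. The
translation in \cite{circuit} also multiplies the size by the number of
auxiliary variables in order to remove cycles. That loss would erase a cubic
bound, which is why we work with cyclic rule systems directly. Ku\v{c}era,
Savick\'y and Vorel \cite{ksv} proved a nearly tight linear lower bound for
propagation complete encodings of the at-most-one constraint. Krapivin,
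Przybocki and Subercaseaux \cite{kps} proved a bound of the same form with no
assumption on propagation. We have not found a published lower bound for BC on
\nvalue that exceeds the size of its input.

Our proof borrows three ideas from monotone complexity. Examining the first gate
that has a given property is the method behind the cubic bound for Boolean
matrix product \cite{paterson,mehlhorn}. Following atoms that hold on one input
and fail on another is the viewpoint of Karchmer and Wigderson \cite{kw}.
Mapping inputs to gates, and showing that few inputs share a gate, is Haken's
bottleneck counting \cite{haken}. The windows of Section \ref{sec:charge} and the
process of Section \ref{sec:wide} are what allow the count to lose only
logarithmic factors here.

\section{Conclusions}

We have proved that unit propagation needs a formula of size
$\Omega(m^3/\log^8 m)$, where $m=\min(n,d)$, to maintain the upper bound of $N$
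in the \nvalue constraint. When $d=\Theta(n)$, the decomposition of Bessiere
{\it et al.} can therefore be improved by at most logarithmic factors using
clauses, tables and sums with unit coefficients. This confirms, for such
decompositions, their suggestion that the advantage of a global propagator lies
in its space.

Our bounds do not meet when $n$ and $d$ are polynomially far apart. The proof
also draws one of its three factors of $m$ from the many upper bounds that $N$
can have. It therefore does not settle the size needed when $N$ is a constant,
or when only failure has to be detected. Nor does it apply to \AtMostNValue
alone, or to primitives that are charged unit cost for large domains.

\end{document}
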